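# Unknown Gaussian Clutter Costs a Factor of Two in Aperture for Multidimensional Spectrum Estimation and Stepped-Frequency Radar Imaging

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A smooth part of the spectrum of a stationary complex Gaussian field is to be estimated from one record on a cube in $\mathbb Z^d$, in the presence of clutter of arbitrary shape and power. It is assumed that the clutter avoids a neighborhood of the frequency of interest, that the noise level is known, and that the spectrum apart from the clutter is within a polynomial factor of that level. For each clutter spectrum, the pointwise relative error of estimators that know this spectrum is bounded below, at high confidence, in terms of the Capon spectrum. A single polynomial-time estimator meets the bound up to a constant factor when the record is $2+\eta$ times longer in each coordinate, for any fixed $\eta>0$. It does not know the clutter, and it selects its local resolution from the data. For $d\ge2$ and small neighborhoods, no factor below two suffices. The main tool is an inequality valid for every spectral measure: a filter that suppresses one record need not suppress the underlying field, but its square does, up to a polynomial factor.**

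*Index Terms*—**Radar imaging, spectrum estimation, leakage, adaptive filtering, Capon spectrum, sieves, local resolution, minimax estimation.**

## I. Introduction

The image of a diffuse radar target is its scattering function, the power returned from each delay and Doppler. With a stepped-frequency waveform, the echo is a two-dimensional Fourier transform of the reflectivity [9, Section VI-C]. Forming the image is then the case $d=2$ of the following problem. A zero-mean, circular complex Gaussian field $r$ on $\mathbb Z^d$ has covariance

$$E\,[r(t)\,r^*(t')]=\int e^{i\langle t-t',u\rangle}\,\bigl(F(u)\,du+d\nu(u)\bigr). \tag{1.1}$$

One realization is observed on a cube, whose side is the *aperture*. The density $F=S+N_0$ is the sum of the intensity of interest and the noise level. The measure $\nu$, which we call *clutter*, accounts for ground returns, jammers, and bright parts of the target itself. We wish to estimate $F$ at a point away from the clutter. Because the aperture is finite, the clutter leaks into that point.

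Moulin, O'Sullivan, and Snyder [9] regularized the likelihood for such models with a sieve of splines. They derived the best uniform resolution for a fixed intensity as the record grows, and they left open the choice of a local resolution from the data. Wavelet thresholding later provided such a choice for time series [8], [10]. These analyses hold the spectrum fixed or bounded, so that leakage vanishes in the limit. They do not say which weak features can be seen beside strong ones with a given aperture, or how to see them.

The classical remedy for leakage is a taper [14]. Dahlhaus [2] analyzed tapers over classes of spectra whose peaks grow with the record. Karnik, Romberg, and Davenport [5] gave finite-sample bounds for the multitaper method, with a leakage term proportional to the maximum of the spectrum. Such a term is unavoidable for a fixed taper, which one sufficiently strong line overwhelms.

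Capon's filter [1] places its nulls according to the clutter, but requires the covariance. Reed, Mallett, and Brennan [12] showed that it can be learned, whatever the covariance, from about twice as many independent records as the filter has taps. Filters are also fitted to a single record in practice [13]. The closest guarantees that we know for one record are those of Juditsky and Nemirovski [4] and Ostrovskii [11]. They concern the denoising of signals that are reproduced by a filter of small norm, and do not bound the response of the fitted filter to a general clutter spectrum.

In this paper, we determine the cost of not knowing $\nu$. The assumptions are stated in Section II: $\nu$ vanishes near the point of interest, $N_0$ is known, and $F$ is locally smooth and within a polynomial factor of $N_0$. Nothing else is assumed about $\nu$. We prove the following.

1. With $\nu$ known, the relative error is at least of the order of the clutter-free rate plus a term determined by the distance to the nearest frequency that Capon's filter can unmask (Proposition 1).
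2. One estimator attains this bound for every $\nu$, up to a constant factor, with $2+\eta$ times the aperture. It chooses its own local resolution (Propositions 3 and 4).
3. If $d\ge2$ and the clutter-free neighborhood is small, no estimator does so with less than twice the aperture (Proposition 5).

The upper bound rests on Proposition 2, which holds for every spectral measure. It bounds the true output power of the *square* of a filter by the output of the filter on one record, simultaneously for all filters.

Several ideas are borrowed. Exchanging two filters, and convolving a filter with itself, both occur in [4] and [11], for other purposes. Averaging over one coefficient of a random matrix is the device behind Wegner's estimate [18]. Adding noise to separate a selection step from the subsequent inference follows [15]. The resolution is chosen by Lepskii's method [6], in the form given in [3].

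Section II states the model, and Section III treats known clutter. Section IV shows how to learn a filter from one record. In Section V, that filter is used to build a sieve of tapers and an estimator. Section VI gives the error bounds and the converse. Three longer proofs are in the Appendix.

## II. Model

Let $U=(\mathbb R/2\pi\mathbb Z)^d$, with $du$ normalized to total mass one. Write $|u|$ and $|t|$ for maximum norms, and $B(w)=\{u:|u|\le w\}$. The *record of order $T$* is $\{r(t):|t|\le T\}$.

A *filter of order $n$* is an element $p(u)=\sum_{|t|\le n}p_te^{i\langle t,u\rangle}$ of the space $\mathcal T_n$ of trigonometric polynomials. We identify $p$ with its vector of coefficients. Its norms in $L^2(du)$, $L^2(\mu)$, and $L^\infty$ are $\|p\|$, $\|p\|_\mu$, and $\|p\|_\infty$. Put $r[p]=\sum p_t\,r(t)$. If $r$ has spectral measure $\mu$, then

$$E|r[p]|^2=\|p\|_\mu^2,\qquad \|p\|_\infty\le(2n+1)^{d/2}\|p\|. \tag{2.1}$$

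After demodulation and scaling, the frequency of interest is $0$ and $N_0=1$. We write $r=r_0+r_1$, where $r_0$ and $r_1$ are independent Gaussian fields with spectra $F\,du$ and $\nu$. The measure $\nu$ is finite and nonnegative.

Fix design constants $a\ge2$ and $0<\eta\le1$, and an integer $L\ge1$. The following assumptions, for some $0<h\le1$, are called Condition A).

A1) $\nu(B(h))=0$.

A2) $1\le F\le n^a$ on $U$.

A3) $F\le2F(0)$ on $B(h)$.

Let $\mathcal P$ be the space of real polynomials of total degree less than $L$ in $\sin u_1,\dots,\sin u_d$. The relative approximation error at resolution $w$ is

$$\omega(w):=\min_{\phi\in\mathcal P}\ \sup_{B(w)}|F-\phi|\,/\,F(0). \tag{2.2}$$

It is nondecreasing in $w$. For $0<\beta\le L$, the class $\mathcal F_\beta$ consists of the densities that satisfy A2), A3), and $\omega(w)\le(w/h)^\beta$ for $0<w\le h$.

We use the abbreviations

$$\epsilon:=n^{-a-1},\qquad \psi(w):=\Bigl(\frac{\ln n}{(nw)^d}\Bigr)^{1/2},\qquad w^*:=\Bigl(\frac{\ln n}{n^d}\Bigr)^{1/(2\beta+d)},$$

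so that $\psi(w^*)=(w^*)^\beta$. Constants $c,C$, and the meaning of "$n$ large," depend on $d,a,L,\eta$. In statements about $\mathcal F_\beta$ they also depend on $h$ and $\beta$. They never depend on $F$ or $\nu$.

## III. Estimation with Known Clutter

### A. Measure of the Error

The loss of an estimate $\hat F$ of $F(0)$ is

$$\ell:=\min\{1,\ |\hat F/F(0)-1|\}.$$

Let $R_n(\nu)$ be the infimum of the numbers $x$ for which some estimator, given the record of order $n$ and the measure $\nu$, satisfies $\Pr(\ell>x)\le n^{-a}$ for all $F\in\mathcal F_\beta$. This is the benchmark. It is defined separately for each clutter spectrum.

### B. The Masking Radius

The Capon spectrum of clutter plus noise is

$$\lambda_n(u):=\min\{\|p\|^2+\|p\|_\nu^2:\ p\in\mathcal T_n,\ p(u)=1\}. \tag{3.1}$$

Equivalently, $1/\lambda_n(u)=e(u)^\dagger K_0^{-1}e(u)$, where $e(u)=(e^{i\langle t,u\rangle})_{|t|\le n}$ and $K_0$ is the covariance of the record for $F\equiv1$. By (2.1), $\lambda_n\ge(2n+1)^{-d}$.

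*Definition 1:* A frequency $u$ is *unmasked* at order $n$ if $\lambda_n(u)\le1$. The *masking radius* $w_n=w_n(\nu)$ is the least $|u|$ over unmasked $u$, and is infinite if there is none. We put

$$\varepsilon_n(\nu):=\min\Bigl\{1,\ w_n^\beta+\bigl(n^{-d}\ln n\bigr)^{\beta/(2\beta+d)}\Bigr\}. \tag{3.2}$$

The square of the second term is, up to the logarithm, the rate found in [9] for smoothness $\beta$ and about $n^d$ samples.

*Proposition 1:* For $n$ large and every $\nu$ satisfying A1), $R_n(\nu)\ge c\,\varepsilon_n(\nu)$.

*Proof:* Let $w=\min\{h,\max(w_n,w^*)\}$. Fix a smooth function $0\le\chi\le1$, supported in the open cube $(-1,1)^d$, with $\chi(0)=1$. Let $\chi_w(u)=\chi((\sin u_i/\sin w)_i)$ on $B(w)$, and zero elsewhere.

We compare $F\equiv1$ with $F_1=1+x\chi_w$, where $x=c_1w^\beta$. By Taylor's theorem, $F_1$ has $\omega(w')\le Cx\min(1,w'/w)^L$. Hence $F_1\in\mathcal F_\beta$ for a small constant $c_1\le1$.

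Let $K_1$ be the covariance under $F_1$. The eigenvalues $\theta_i$ of $K_0^{-1}(K_1-K_0)$ lie in $[0,x]$, and their sum is $x\int\chi_w/\lambda_n\,du$. The Kullback–Leibler divergence is therefore

$$\sum_i\bigl(\theta_i-\ln(1+\theta_i)\bigr)\le x^2\int\frac{\chi_w}{\lambda_n}\,du .$$

If $w\le w_n$, this is at most $1$. Otherwise $w\le w^*$, and it is at most $w^{2\beta}(nw)^d\le\ln n$.

The two error probabilities of any test sum to at least half the exponential of minus the divergence [16, Lemma 2.6], hence to at least $1/(2n)>2n^{-a}$. No estimate has $\ell\le x/4$ under both hypotheses. Thus $R_n(\nu)\ge x/4$. □

## IV. Filter Estimation from One Record

### A. An Inequality for Squared Filters

Let $\Lambda\subset\mathbb Z^d$ be finite, and let $M$ be the cardinality of $\Lambda+\Lambda$. Observations on $\Lambda+\Lambda$ form the matrix

$$H=[\,r(t+t')\,]_{t,t'\in\Lambda},$$

which is symmetric but not Hermitian. If $p$ has coefficients supported on $\Lambda$, then $Hp$ is the output of $p$ on the record.

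*Proposition 2:* Let $r$ be a stationary circular Gaussian field with any finite spectral measure $\mu$. Let $\alpha>0$ and $0<\epsilon_0<1$. With probability at least $1-\epsilon_0$, all $p$ with coefficients supported on $\Lambda$ satisfy

$$\Bigl(\int|p|^4\,d\mu\Bigr)^{1/2}\le\frac{M^2}{\sqrt{\epsilon_0}}\,Q(p),\qquad Q(p):=\frac{\|Hp\|^2}{\alpha}+\alpha\|p\|^2. \tag{4.1}$$

*Proof:* The law of $H$ and the left side of (4.1) depend on $\mu$ only through the covariance matrix of $\{r(t):t\in\Lambda+\Lambda\}$. By Carathéodory's theorem in the real space of Hermitian $M\times M$ matrices, we may replace $\mu$ by a measure with at most $M^2$ atoms $u_j$, of masses $m_j>0$. Then

$$H=\sum_j\xi_j\,b_jb_j^{\top},\qquad \int|p|^4d\mu=\sum_j|b_j^\top p|^4,$$

where $b_j=m_j^{1/4}(e^{i\langle t,u_j\rangle})_{t\in\Lambda}$ and the $\xi_j$ are independent standard complex Gaussian variables.

Fix $j$, and condition on all coefficients but $\xi_j$. Write $H_\xi$ and $Q_\xi$ for $H$ and $Q$ when $\xi_j=\xi$, and put

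$$g(\xi):=\min\{Q_\xi(p):\ b_j^\top p=1\}.$$

Let $p$ and $p'$ attain the minimum at $\xi$ and $\xi'$. By symmetry of the matrices,

$$\xi-\xi'=p'^{\top}(H_\xi-H_{\xi'})p=p'^{\top}H_\xi p-p^{\top}H_{\xi'}p'.$$

Consequently,

$$|\xi-\xi'|\le\|H_\xi p\|\,\|p'\|+\|H_{\xi'}p'\|\,\|p\|\le\tfrac12\bigl(g(\xi)+g(\xi')\bigr).$$

The set $\{\xi:g(\xi)\le x\}$ thus lies in a disc of radius $x$. Since the density of $\xi_j$ is at most $1/\pi$, this set has probability at most $x^2$.

Take $x=\sqrt{\epsilon_0}/M$. By the union bound and homogeneity, with probability at least $1-\epsilon_0$ we have $|b_j^\top p|^2\le Q(p)/x$ for all $j$ and all $p$. Squaring and summing over $j$ gives (4.1). □

The square cannot be dispensed with. Let $d=1$, $\Lambda=\{0,1\}$, and let $\mu$ be uniform on $[-w,w]$ with total mass $w^{-4}$. As $w\to0$, the variable $r(0)$ and the first and second differences $\Delta_1,\Delta_2$ of the record have orders $w^{-2}$, $w^{-1}$, and $1$. The fitted filter $p=e^{iu}-r(1)/r(0)$ has $Hp=(0,\ \Delta_2-\Delta_1^2/r(0))$, so $Q(p)$ is bounded in probability. Yet $\|p\|_\mu\ge c/w$.

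### B. Application

Take $\Lambda=\{|t|\le n\}$ and $\alpha=1$. Let $\zeta$ be standard complex white noise generated by the receiver, and put

$$\tau^2:=(4n+1)^dn^a/\epsilon^2,\qquad Q_0:=4+4(2n+1)^d\tau^2/\epsilon .$$

Fix a uniform grid that comes within $[2dn(2n+1)^{d/2}]^{-1}$ of every point of $U$. The filter is trained as follows.

1. Form $H$ and $Q$ from the record of order $2n$ of $r+\tau\zeta$.
2. Find a grid point $v$ nearest to $0$ at which $\min\{Q(p):p\in\mathcal T_n,\ p(v)=1\}\le Q_0$.
3. With $\hat p$ the minimizer, return $v$ and $P=\hat p^{\,2}\in\mathcal T_{2n}$.

If no grid point qualifies, the final estimate is $0$.

The added noise makes $P$ almost independent of $r_0$. Indeed, condition on $(r_0,r_1)$ and apply Pinsker's inequality. The laws of

$$(r_0,\ r_1,\ r_0+r_1+\tau\zeta)\quad\text{and}\quad(r_0,\ r_1,\ r_1+\tau\zeta), \tag{4.2}$$

with the third entry restricted to $|t|\le2n$, differ in total variation by at most $\tau^{-1}(E\sum_{|t|\le2n}|r_0(t)|^2)^{1/2}$. By A2), this is at most $\epsilon$.

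*Lemma 1:* There is $a_1=a_1(d,a)\ge d$ with the following property. Suppose that $n$ is large, $w_n<\infty$, and the training is applied to $r_1+\tau\zeta$. Then, with probability at least $1-2\epsilon$, it returns $(v,P)$ such that

$$P(v)=1,\qquad |v|\le w_n+1/n,\qquad \|P\|_\infty\le n^{a_1},\qquad \|P\|_\nu\le n^{a_1}. \tag{4.3}$$

*Proof:* Let $p$ attain (3.1) at an unmasked frequency $u$ with $|u|=w_n$. Each entry of $Hp$ has variance $\|p\|_\nu^2+\tau^2\|p\|^2\le\tau^2$. By Markov's inequality, $Q(p)\le Q_0/4$ with probability at least $1-\epsilon$.

By (2.1) and Bernstein's inequality for derivatives, $|p|\ge1/2$ at the grid point nearest to $u$. That point therefore qualifies, which gives the bound on $|v|$.

Since $\|\hat p\|^2\le Q_0$, we have $\|P\|_\infty\le(2n+1)^dQ_0$. Proposition 2, with $\mu=\nu+\tau^2du$ and $\epsilon_0=\epsilon$, gives $\|P\|_\nu\le(4n+1)^{2d}Q_0/\sqrt\epsilon$ with probability at least $1-\epsilon$. Both bounds are polynomial in $n$. □

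## V. A Sieve of Tapers

### A. Definition of the Sieve

Let $P\in\mathcal T_m$ with $m\le2n$ and $P(v)=1$. When $d\ge2$, the nulls that cancel distant clutter may run through every window of interest, so $P$ cannot in general be made flat there. We show that one point at which $P$ is not small is enough.

Fix $0<\delta<1/2$ with $d\delta\,(6+\ln(1/\delta))\le\eta/80$. For $40/(\eta n)\le w\le1$, put

$$j=\lfloor\delta nw\rfloor,\qquad s=\lfloor\eta nw/40\rfloor,\qquad J=\lceil2e\pi/w\rceil,$$

$$\kappa(u)=\prod_{i=1}^d\Bigl(\frac{\sin(Ju_i/2)}{J\sin(u_i/2)}\Bigr)^{2s}.$$

The sieve subset at resolution $w$ is

$$W_w:=\Bigl\{P(u)\,\kappa(u-v)\,g(u):\ g(u)=\sum_{t\in\{0,\dots,j\}^d}g_te^{i\langle t,u\rangle}\Bigr\}. \tag{5.1}$$

Its dimension is $D=(j+1)^d\ge(\delta nw)^d$. Its elements have order at most $m+s(J-1)+j\le m+\eta n\le3n$.

*Lemma 2:* Every $f\in W_w$ satisfies

$$|f(u)|\le e^{-s}\,|P(u)|\,\|f\|_\infty\qquad\text{whenever }|u-v|\ge w/2. \tag{5.2}$$

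*Proof:* See Appendix.

Thus there are of the order of $(nw)^d$ independent tapers that are concentrated in the window and inherit the nulls of $P$.

### B. Estimator at a Given Resolution

Let $f_1,\dots,f_D$ be an orthonormal basis of $W_w$ in $L^2(du)$. Put $y_k=r[f_k]$, and for real $\phi$ let

$$\Pi(\phi)=\Bigl[\int\phi\,f_k\,f_l^*\,du\Bigr]_{k,l\le D}.$$

Define $\hat F_w:=\hat\phi(0)$, where $\hat\phi\in\mathcal P$ minimizes the Hilbert–Schmidt norm $\|yy^\dagger-\Pi(\phi)\|_{\rm HS}$. Call $w$ *admissible* if it is an integer power of $1/2$ and

$$\max\{2|v|,\ C_0\ln n/n\}\le w\le1.$$

*Lemma 3:* There is a constant $K$ such that the following holds for every sufficiently large constant $C_0$ and $n$ large. Assume Condition A), and let $(v,P)$ be independent of $r_0$. Outside an event of probability $(2\log_2n+1)\epsilon$, the bounds $\|P\|_\infty\le n^{a_1}$ and $\|P\|_\nu\le n^{a_1}$ imply

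$$|\hat F_w/F(0)-1|\le K\bigl(\omega(w)+\psi(w)\bigr)\qquad\text{for all admissible }w\le h. \tag{5.3}$$

*Proof:* See Appendix.

### C. Selection of the Local Resolution

Fix $C_0\ge16K^2$ large enough for Lemma 3. Then $2K\psi(w)\le1/2$ for admissible $w$. Define the intervals

$$I_w:=\{x>0:\ |\hat F_w-x|\le2K\psi(w)\,x\}.$$

Let $\hat w$ be the largest admissible value such that the $I_w$ with admissible $w\le\hat w$ have a common point. The estimate $\hat F$ is the least such point. If there is no such value, put $\hat F=0$.

*Lemma 4:* If (5.3) holds, then $|\hat F/F(0)-1|\le C(\omega(w)+\psi(w))$ for every $w$ with $4|v|+2C_0\ln n/n\le w\le h$.

*Proof:* Rounding $w$ down to a power of $1/2$, we may assume that it is admissible. For any admissible $w'\le h$, (5.3) and $2K\psi(w')\le1/2$ show that

$$\hat F\in I_{w'}\ \Longrightarrow\ |\hat F/F(0)-1|\le2K\omega(w')+6K\psi(w'). \tag{5.4}$$

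The bound on the right always holds for the smallest admissible $w'$. Either $\hat F\in I_{w'}$, or else $\hat F_{w'}\le0=\hat F$ and (5.3) applies directly.

The bound also holds whenever $\omega(w')\le\psi(w')$. In that case, by monotonicity, $F(0)$ belongs to all the intervals up to $w'$, so $\hat F\in I_{w'}$. This settles the case $\omega(w)\le\psi(w)$.

Otherwise, let $w'\le w$ be the smallest admissible value with $\omega(w')>\psi(w')$. Use the bound at $w'/2$ if that value is admissible, and at $w'$ if it is not. In both cases the error is at most $C\omega(w')\le C\omega(w)$. □

## VI. The Cost of Unknown Clutter

### A. Error Bounds

The *blind estimator* uses the pair $(v,P)$ of Section IV-B. It needs the record of order $(2+\eta)n$ and the noise level, but not $\nu$, $h$, or $\beta$. It consists of polynomially many linear-algebra problems of polynomial size. For fixed $d$ it therefore runs in polynomial time, counting exact arithmetic operations.

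The *informed estimator* takes for $v$ a nearest unmasked frequency, and for $P\in\mathcal T_n$ the minimizer in (3.1). It needs $\nu$ and the record of order $(1+\eta)n$.

*Proposition 3:* Under Condition A) and for $n$ large, each of the two estimators satisfies, with probability at least $1-n^{-a}$,

$$\Bigl|\frac{\hat F}{F(0)}-1\Bigr|\le C\Bigl\{\omega(w)+\Bigl(\frac{\ln n}{(nw)^d}\Bigr)^{1/2}\Bigr\}\quad\text{for all }w\in\Bigl[4w_n+\frac{C\ln n}{n},\ h\Bigr]. \tag{6.1}$$

*Proof:* We may assume that $w_n<\infty$. For the informed estimator, (4.3) follows from (3.1) and (2.1), and Lemmas 3 and 4 apply.

For the blind estimator, replace the first triple in (4.2) by the second. This changes probabilities by at most $\epsilon$ and makes $(v,P)$ independent of $r_0$. Lemmas 1, 3, and 4 then give (6.1). The total probability of failure is at most $(2\log_2n+4)\epsilon\le n^{-a}$. □

Inequality (6.1) is a local form of the tradeoff between approximation and estimation error in [9, (5.2)]. The clutter enters only by excluding resolutions finer than the masking radius. If $a>d$, a union bound gives (6.1) simultaneously at all pixels of an image where Condition A) holds.

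*Proposition 4 (Main Result):* Let $0<\beta\le L$ and $0<h\le1$, and let $n$ be large. For every $\nu$ satisfying A1) and every $F\in\mathcal F_\beta$, the blind estimator satisfies

$$\ell\le C\,\varepsilon_n(\nu)\le C'\,R_n(\nu)$$

with probability at least $1-n^{-a}$. So does the informed estimator.

*Proof:* Take $w=\max\{w^*,\ 4w_n+C\ln n/n\}$ in (6.1), noting that $\ln n/n=o(w^*)$. If this $w$ exceeds $h$, then $\varepsilon_n(\nu)\ge c$ and the claim follows from $\ell\le1$. The second inequality is Proposition 1. □

The masking radius can be bounded explicitly for ridges and point scatterers of unlimited power.

*Corollary:* Let $\nu=\nu_1+\nu_2$ satisfy A1). Suppose that $\nu_1$ is carried by the zero set of some nonzero $q\in\mathcal T_k$, and that $\nu_2(U)\le e^{E}$ with $E\ge0$. Then

$$w_n\le C(k+E+1)/n$$

whenever the right side is at most $h$. In particular, if $k+E\le nw^*$, the blind estimator attains the clutter-free rate in Proposition 4.

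*Proof:* Apply Lemma 2 with $\eta=1$, $P=1$, $v=0$, and $w=C(k+E+1)/n$. Here $C$ is large enough that $j\ge2k$ and $s\ge E/2+1$. Then $f=\kappa\,e^{ik(u_1+\dots+u_d)}q$ belongs to $W_w\subset\mathcal T_n$.

Normalize $f$ so that $f(u)=\|f\|_\infty=1$ at some $u$. By (5.2), $|u|<w/2$, and

$$\|f\|^2+\|f\|_\nu^2\le(w/2\pi)^d+e^{-2s}+e^{E-2s}<1 .$$

Hence $u$ is unmasked. □

Any set of fewer than $(2k+1)^d$ points lies in such a zero set. Neither the powers nor the separations of the scatterers play a role.

### B. Necessity of the Factor Two

*Proposition 5:* Let $d\ge2$ and $h\le e^{-2(d-1)}/9$, and let $n$ be large. Consider any estimator, possibly randomized, that uses the record of order $T\le2n-1$ and is not given $\nu$. There are a measure $\nu$ satisfying A1) with $w_n(\nu)=0$, and a density $F\in\{1,\ 1+\mathbf 1_{B(h)}\}$, such that

$$\Pr(\ell>1/4)\ge1/3 .$$

*Proof:* See Appendix.

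Both densities belong to $\mathcal F_\beta$. Given $c_0<2$, choose $\eta$ with $c_0(1+\eta)<2$, and put $n'=\lceil(1+\eta)n\rceil$. Proposition 4 for the informed estimator, with $a+1$ in place of $a$, shows that $R_{n'}(\nu)\to0$ uniformly over the measures with $w_n(\nu)=0$. By Proposition 5, no estimator with a record of order $c_0n'$ is uniformly consistent over those measures. Hence the factor $2+\eta$ in Proposition 4 cannot be replaced by any number less than two.

## VII. Conclusion

Under Condition A), and for each clutter spectrum, the accuracy available with known clutter is governed by the Capon spectrum. The same accuracy, up to a constant, is available with unknown clutter and unknown local smoothness once the aperture is multiplied by $2+\eta$. In two or more dimensions, and for small clutter-free neighborhoods, two is the least such factor.

The results concern Fourier sampling, which includes stepped-frequency radar but not general waveforms. The constants have not been optimized, and numerical precision has not been studied. The converse uses a second coordinate, and we make no claim about the best factor for $d=1$. Proposition 2 holds on any sumset, so it may also be of use for irregular arrays.

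## Appendix

### A. Proof of Lemma 2

Translate $v$ to $0$, and regard $f=P\kappa g$ as a Laurent polynomial in $z_i=e^{iu_i}$. Let $\mathcal M(\cdot)$ be the geometric mean of the modulus over the torus $|z_i-1|=\delta w$, $i=1,\dots,d$. It is multiplicative.

The functions $P$ and $\kappa$ are holomorphic on the enclosed polydisc and equal $1$ at its center. Subharmonicity in each variable gives $\mathcal M(P)\ge1$ and $\mathcal M(\kappa)\ge1$. Since $f\in\mathcal T_{3n}$, the maximum principle gives $|f(z)|\le\|f\|_\infty\prod_i\max(|z_i|,|z_i|^{-1})^{3n}$. Therefore

$$\mathcal M(g)\le\mathcal M(f)\le e^{6d\delta nw}\|f\|_\infty .$$

The polynomial $g$ has degree at most $j$ in each of the variables $(z_i-1)/(\delta w)$. By Mahler's inequality [7], its coefficient of multi-index $t$ in these variables has modulus at most $\mathcal M(g)\prod_i\binom{j}{t_i}$. Hence, for real $u$,

$$|g(u)|\le\mathcal M(g)\prod_i\Bigl(1+\frac{|u_i|}{\delta w}\Bigr)^{j}.$$

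The $i$th factor of $\kappa$ is at most $\min\{1,(w/(2e|u_i|))^{2s}\}$. If $|u_i|\le w/2$, its product with the $i$th factor above is at most $\delta^{-j}$. If $|u_i|\ge w/2$, use $1+|u_i|/(\delta w)\le\delta^{-1}\cdot2|u_i|/w$ and $j\le2s$. The product is then at most $e^{-2s}\delta^{-j}$.

For $|u|\ge w/2$, it follows that

$$|f(u)|\le|P(u)|\,\|f\|_\infty\exp\bigl\{d\delta nw\,(6+\ln(1/\delta))-2s\bigr\}.$$

The first term in the exponent is at most $\eta nw/80\le s$. □

### B. Proof of Lemma 3

Fix an admissible $w$. Since $|v|\le w/2$, Lemma 2 and (2.1) show that every $f\in W_w$ with $\|f\|=1$ satisfies

$$\sup_{U\setminus B(w)}|f|\le\gamma,\qquad \gamma:=(6n+1)^{d/2}\,n^{a_1-\eta C_0/80}. \tag{A.1}$$

If $w\le h$, then A1) gives $\|f\|_\nu\le\gamma$ as well.

Call a term *negligible* if it is at most $\gamma$ times a power of $n$ that does not depend on $C_0$. For $C_0$ large, such terms are at most $n^{-d/2}\le\psi(w)$. No constant below depends on $C_0$.

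*The normal equations.* For $\phi\in\mathcal P$, put $\|\phi\|_w=\sup_{B(w)}|\phi|$. Then $\|\phi\|_\infty\le Cn^L\|\phi\|_w$. We claim that

$$\|\Pi(\phi)\|_{\rm op}\le2\|\phi\|_w,\qquad \|\Pi(\phi)\|_{\rm HS}^2\ge cD\,\|\phi\|_w^2. \tag{A.2}$$

The first bound follows from (A.1).

For the second, let $W'\subset W_w$ be the subspace in which the exponents of $g$ satisfy $L\le t_i\le j-L$. Then $\phi W'\subset W_w$, and $\dim W'\ge D/2$ for $n$ large. Let $\rho$ be the sum of the squared moduli of an orthonormal basis of $W'$. We have

$$\|\Pi(\phi)\|_{\rm HS}^2\ge\int\phi^2\rho\,du,\qquad \rho\le(6n+1)^d,\qquad \int_{B(w)}\rho\,du\ge D/3 .$$

Change variables to $\sin u_i/\sin w$. By compactness of the unit sphere of the polynomials of degree less than $L$, the set $\{u\in B(w):|\phi(u)|\le x\|\phi\|_w\}$ has measure $o(1)\,w^d$ as $x\to0$, uniformly in $\phi\ne0$ and $w$. Since $D\ge(\delta nw)^d$, a small constant $x$ makes the integral of $\rho$ over this set at most $D/6$. Thus (A.2) holds with $c=x^2/6$.

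Let $\phi^\circ\in\mathcal P$ be defined by $\operatorname{tr}[\Pi(\phi^\circ)\Pi(\phi)]=\phi(0)$ for all $\phi\in\mathcal P$, and put $A=\Pi(\phi^\circ)$. The normal equations give $\hat F_w=y^\dagger Ay$. Since $\|A\|_{\rm HS}^2=\phi^\circ(0)\le\|\phi^\circ\|_w$, (A.2) yields

$$\|A\|_{\rm HS}\le C/\sqrt D,\qquad \|A\|_{\rm op}\le C/D,\qquad \operatorname{tr}|A|\le C. \tag{A.3}$$

*The contribution of $r_0$.* Let $w\le h$, and write $y=y^{(0)}+y^{(1)}$ according to $r=r_0+r_1$. Given $(v,P)$, the vector $y^{(0)}$ is circular Gaussian with covariance $\Pi(F)$. By A2), A3), and (A.1), $\|\Pi(F)\|_{\rm op}\le3F(0)$.

Let $\phi$ attain (2.2). By A3), $\omega(w)\le1$, so $\|\phi\|_w\le3F(0)$. Then $\|\Pi(F-\phi)\|_{\rm op}/F(0)$ is at most $\omega(w)$ plus a negligible term. Also $|\phi(0)-F(0)|\le\omega(w)F(0)$. Therefore

$$|\operatorname{tr}[A\,\Pi(F)]-F(0)|\le CF(0)\bigl(\omega(w)+\psi(w)\bigr).$$

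The centered form $y^{(0)\dagger}Ay^{(0)}-\operatorname{tr}[A\,\Pi(F)]$ has the law of $\sum\theta_k(|\xi_k|^2-1)$, with independent standard complex Gaussian $\xi_k$. By (A.3), $\|\theta\|_2\le CF(0)/\sqrt D$ and $\|\theta\|_\infty\le CF(0)/D$. Bernstein's inequality [17, Section 2.8] bounds this sum, with probability at least $1-\epsilon$, by

$$C\bigl(\|\theta\|_2\sqrt{\ln(2/\epsilon)}+\|\theta\|_\infty\ln(2/\epsilon)\bigr)\le CF(0)\,\psi(w).$$

Markov's inequality also gives $\|y^{(0)}\|^2\le3DF(0)/\epsilon$ with probability at least $1-\epsilon$.

*The contribution of the clutter.* Expand in an orthonormal basis of the image of $\mathcal T_{3n}$ in $L^2(\nu)$. Almost surely, $|r_1[f]|\le\Xi\,\|f\|_\nu$ for all $f\in\mathcal T_{3n}$ at once, where $E\,\Xi^2\le(6n+1)^d$. This bound applies even when $f$ depends on $r_1$.

With probability at least $1-\epsilon$, we have $\Xi^2\le(6n+1)^d/\epsilon$. Then $\|y^{(1)}\|\le\gamma\,\Xi$ is negligible, and so is $|y^\dagger Ay-y^{(0)\dagger}Ay^{(0)}|$.

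There are at most $\log_2n$ admissible values of $w$, and the event for $\Xi$ is common to all of them. A union bound completes the proof. □

### C. Proof of Proposition 5

Write $u=(u',u_d)$. We place strong scatterers on the nulls of $\cos nu_d$ and displace them slightly in $u_d$. The unknown displacements will force every useful taper to vanish doubly on these nulls.

*Step 1: A cluster beside the window.* Let $X=X_1^{d-1}$, where $X_1$ consists of $n$ distinct points close to $2h$. If they are close enough, every trigonometric polynomial $g$ of order $2n$ in $d-1$ variables that vanishes on $X$ satisfies

$$\max_{|u'|\le h}|g(u')|\le2^{-n}\|g\|_\infty. \tag{A.4}$$

Suppose not. Let $X_1$ shrink to $2h$, and pass to a limit of normalized counterexamples. The limit $g$ has $\|g\|_\infty=1$ and $|g(u')|\ge2^{-n}$ at some $|u'|\le h$. By convergence of divided differences, it vanishes to order at least $n$ at $u^\circ=(2h,\dots,2h)$.

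The function $z\mapsto g(u^\circ+z(u'-u^\circ)/(3h))$ is bounded by $e^{2n(d-1)}$ on the unit disc. Schwarz's lemma at $z=3h$ gives

$$|g(u')|\le\bigl(3he^{2(d-1)}\bigr)^n\le3^{-n},$$

a contradiction. Fix such an $X$, with all coordinates greater than $h$.

*Step 2: The clutter.* Let $V$ be the set of the $2n$ zeros of $\cos nu_d$. Let $X'$ be the translate of $X$ by a small $\Delta>0$ in the first coordinate, and put $\mathcal E=(X\cup X')\times V$.

For $b\in\mathcal E$, take independent standard complex Gaussian variables $\xi_b,\xi'_b$ and standard real Gaussian variables $x_b$. A point of $X'\times V$ keeps its variables as $\Delta$ varies. With large parameters $G$ and $\Gamma$, put

$$r_1(t)=\sum_{b\in\mathcal E}(\Gamma\xi_b+G\xi'_b)\exp\bigl\{i\langle t,b\rangle+it_d\,Gx_b/\Gamma\bigr\}.$$

Given $x=(x_b)$, this is a stationary circular Gaussian field. Its spectral measure $\nu_x$ is carried by the displaced points and satisfies A1).

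The set $\mathcal E$ lies in a product grid with at most $2n$ points on each axis. Hence evaluation maps $\mathcal T_n$ onto $\mathbb C^{\mathcal E}$, and this persists under small displacements. The filter $\cos nu_d$ vanishes on $\mathcal E$. For fixed $x$ and $\Gamma\to\infty$, there are therefore filters $p\to\cos nu_d$ in $\mathcal T_n$ that vanish at the displaced points. For them, $\|p\|^2/|p(0)|^2\to1/2$. Thus

$$\Pr\bigl(w_n(\nu_x)=0\bigr)\to1\qquad\text{as }\Gamma\to\infty. \tag{A.5}$$

*Step 3: The limiting experiment.* We bound the total variation distance between the laws of the record under the two densities, with $x$ averaged out. Revealing $\xi=(\xi_b)$ can only increase this distance.

Subtract the known term $\Gamma\sum_b\xi_be^{i\langle t,b\rangle}$. As $\Gamma\to\infty$, the record converges almost surely to

$$r_0(t)+G\sum_b(\xi'_b+it_d\,\xi_bx_b)\,e^{i\langle t,b\rangle}.$$

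The convergence also holds in total variation, because $r_0$ is an independent nondegenerate Gaussian vector.

Given $\xi$, the limit is a real Gaussian vector of dimension $2(2T+1)^d$. For $f\in\mathcal T_T$, the real part of the output of $f$ has variance

$$\tfrac12\int|f|^2F\,du+G^2N(f),\qquad N(f):=\sum_b\Bigl\{\tfrac12|f(b)|^2+\bigl(\operatorname{Re}\,\xi_b\,\partial_df(b)\bigr)^2\Bigr\}.$$

The eigenvalues of one covariance relative to the other therefore lie in $[1,1+\theta]$, where

$$\theta:=\sup_{f\ne0}\frac{\int_{B(h)}|f|^2\,du}{\|f\|^2+2G^2N(f)}.$$

By Pinsker's inequality, the conditional distance is at most $(4n)^{d/2}\theta$.

*Step 4: The remaining tapers.* By compactness, as $G\to\infty$, $\theta$ tends to the supremum of $\int_{B(h)}|f|^2du$ over $\|f\|\le1$ with $N(f)=0$. Let $\Delta\to0$, and let $f$ be a limit of such polynomials. Then $f$ vanishes on $X\times V$.

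Each $b\in X\times V$ has a partner $b'\in X'\times V$ that tends to it, so

$$\operatorname{Re}\,\xi_b\,\partial_df(b)=\operatorname{Re}\,\xi_{b'}\,\partial_df(b)=0 .$$

Almost surely $\xi_b/\xi_{b'}$ is not real, and hence $\partial_df(b)=0$.

For each $u'\in X$, the polynomial $f(u',\cdot)$ thus has $2n$ double zeros. Its order is at most $2n-1$, so it vanishes identically. Applying (A.4) for each $u_d$, and then (2.1), gives $|f|\le2^{-n}(4n)^{d/2}$ on $B(h)$. Consequently, for almost every $\xi$,

$$\limsup_{\Delta\to0}\ \lim_{G\to\infty}\theta\le(4n)^d\,4^{-n}.$$

*Step 5: Conclusion.* Let $n$ be so large that $(4n)^{3d/2}4^{-n}<1/20$. Average the conditional distance over $\xi$, using that it is bounded by one. Choose first $\Delta$, then $G$, then $\Gamma$, so that the total variation distance is at most $1/10$ and the probability in (A.5) is at least $19/20$.

No estimate has $\ell\le1/4$ both for $F(0)=1$ and for $F(0)=2$. Under one of the two densities, therefore, $\Pr(\ell>1/4)\ge9/20$ on average over $x$. Discarding the values of $x$ with $w_n(\nu_x)\ne0$ removes probability at most $1/20$. Some remaining value has $\Pr(\ell>1/4\mid x)\ge2/5$. □
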